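# The lifetime of the dynamical equations for shallow, non-linear autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Refinetti and Goldt derived deterministic equations for online stochastic gradient descent (SGD) in shallow autoencoders, and conjectured that they are exact over $O(D)$ steps as the input dimension $D$ diverges. We determine for how long these equations hold in sigmoidal autoencoders of any fixed width up to the number of spikes in the data. For almost every solution that reaches the PCA error, they predict the weights and the vanishing excess error of SGD with relative accuracy $o(1)$ for $o(D^4)$ steps. This horizon is sharp: after order $D^4$ steps the excess error no longer concentrates. We also prove that SGD cannot sustain an excess error below order $D^{-2}$, whatever the initial weights, although the equations predict decay to zero. For a single neuron started from random weights, we obtain the learning curve with its exact constant.

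## 1 Introduction

An autoencoder learns features by passing its inputs through a bottleneck and reconstructing them. With $K$ hidden neurons and a linear decoder, it can do no better than principal component analysis (PCA) of rank $K$ (Eckart & Young, 1936; Baldi & Hornik, 1989). Refinetti & Goldt (2022) described how non-linear autoencoders approach this bound, using equations for a few order parameters. They found that a sigmoidal network first aligns with the principal subspace. It then shrinks its encoder and grows its decoder like $t^{\mp\delta}$, with $\delta\simeq1/6$. Their derivation is heuristic, and it sends $D\to\infty$ at fixed time $t\propto n/D$, where $n$ counts SGD steps.

Does SGD follow these equations when $t$ grows with $D$? Rigorous limits of this kind were obtained by Goldt et al. (2019), Veiga et al. (2022), Ben Arous et al. (2022) and Collins-Woodfin et al. (2023), and for mean-field autoencoders by Nguyen (2021) and Das et al. (2026). Their general comparison bounds are stated for bounded $t$ or grow at least exponentially in $t$. They also control absolute errors, whereas the excess over the PCA error tends to zero. Glasgow et al. (2025) go beyond logarithmic times for a different approximation, the mean-field limit of supervised networks.

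Over long times, gradient noise can move SGD along a manifold of minima (Li et al., 2022). Closest to our question, Pashakhanloo & Zavatone-Veth (2026) showed that it inflates the decoder of a *linear* autoencoder, and argued that the growth stops at a stability boundary. A sigmoidal autoencoder has no minimiser. Its weights escape to infinity along a valley whose floor flattens while its walls steepen.

Here we follow SGD along this valley. The setup is described in Section 2. Our main contributions are:

1. We give an explicit criterion for a solution of the equations to reach the PCA error (Section 3.1).
2. For almost every such solution, we prove that the equations are exact, in relative error, over $N$ steps **if and only if $N=o(D^4)$** (Section 3.2).
3. We prove an error floor of order $D^{-2}$ for all initial conditions and all times (Section 3.3).
4. We obtain the exact learning curve of one neuron started from random weights (Section 4).

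## 2 Setup

**Architecture.** The network outputs $\hat x=\sum_{k\le K}v^kg(w^k\cdot x/\sqrt D)$, with $g(u)=\operatorname{erf}(u/\sqrt2)$. Put $y=x/\sqrt D$. Let $W$ have rows $w^k$, let $U$ have columns $v^k/\sqrt D$, and write $\theta=(W,U)$. The reconstruction error is
$$\mathsf{pmse}(\theta)=\mathbb E|y-Ug(Wy)|^2 .$$
Here $|\cdot|$ is the Euclidean or Frobenius norm. We write $\circ$ for entrywise products.

**Data model.** Inputs follow the Gaussian spiked model of Refinetti & Goldt. In the eigenbasis, $y\sim\mathcal N(0,\Sigma)$ with
$$\Sigma=\bar\Sigma+\varsigma I_D,\qquad \varsigma=\sigma/D,\qquad \bar\Sigma=\operatorname{diag}(\rho_1,\dots,\rho_M,0,\dots,0).$$
The numbers $\sigma>0$ and $\rho_1\ge\dots\ge\rho_M>\rho_{M+1}=0$ are fixed. We assume $K\le M$ and $\rho_K>\rho_{K+1}$. The first $M$ coordinates are the *spikes*, and the others form the *bulk*.

**Training.** Each step uses a fresh input. With $\lambda=Wy$, $\delta=Ug(\lambda)-y$ and $s=U^\top\delta$, the update is
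$$W\leftarrow W-\gamma\,(g'(\lambda)\circ s)\,y^\top,\qquad U\leftarrow U-\gamma\,\delta\,g(\lambda)^\top,\qquad \gamma=\eta/D, \tag{1}$$
where $\eta>0$ is fixed. This is the algorithm of Refinetti & Goldt, with their learning rates and no weight decay. We write $t_n=\gamma n$, and $\varepsilon_n$ for $\mathsf{pmse}(\theta_n)$ minus the rank-$K$ PCA error of $\Sigma$.

## 3 Results

### 3.1 The dynamical equations and their successful solutions

Averaging (1) over $y\sim\mathcal N(0,\bar\Sigma)$ gives
$$\dot U=\bar\Sigma W^\top\Gamma-U\,\mathbb E[g(\lambda)g(\lambda)^\top],\qquad \dot W=(\Gamma U^\top-JW)\bar\Sigma, \tag{2}$$
where
$$\Gamma=\operatorname{diag}\mathbb Eg'(\lambda),\qquad J=U^\top U\circ\mathbb E[g'(\lambda)g'(\lambda)^\top]+\operatorname{diag}\mathbb E[g''(\lambda)\circ s].$$
These averages depend only on the order parameters $W\bar\Sigma W^\top$, $U^\top\bar\Sigma W^\top$ and $U^\top U$. Taking products of the entries of each mode turns (2) into the equations of Refinetti & Goldt, with the Gaussian averages evaluated exactly.

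Up to a rotation of the bulk, the weights occupy the first $M+2K$ coordinates. So (2) is a finite system that does not depend on $D$. Denote a solution by $\bar\theta(t)$, and its excess error under $\bar\Sigma$ by $\bar\varepsilon(t)$. We call the solution *successful* if $\bar\varepsilon(t)\to0$.

The original equations also allow a constant bulk overlap $Q_{\rm bulk}\ne0$, which corresponds to $|W|\asymp\sqrt D$. By Lemma A.1(i), such solutions cannot reach the PCA error.

**Proposition 1.** *A solution is successful if and only if, at some time,*
$$\bar\varepsilon<e_*:=\min\{\rho_K-\rho_{K+1},\ (1-2/\pi)\rho_K\}.$$
*In that case $t^{2/3}\bar\varepsilon(t)$ has a positive limit, $|\bar U|\asymp t^{1/6}$ and $|\bar W\bar\Sigma^{1/2}|\asymp t^{-1/6}$.*

The successful initial conditions thus form an open set. It is non-empty, because a small encoder on the principal subspace, decoded by its inverse, has small excess error.

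### 3.2 The equations hold for $o(D^4)$ steps, and no longer

We measure each deviation on the scale of the quantity concerned:
$$d_n=\Big|\frac{\varepsilon_n}{\bar\varepsilon(t_n)}-1\Big|+\frac{|U_n-\bar U(t_n)|}{(1+t_n)^{1/6}}+\frac{|W_n\Sigma^{1/2}-\bar W(t_n)\bar\Sigma^{1/2}|}{(1+t_n)^{-1/6}} .$$
The last two terms control all the order parameters.

**Theorem 2.** *There is a Lebesgue-null set of initial conditions, empty if $K=1$, with the following property. Let $\bar\theta$ be a successful solution that starts outside this set, and let $|\theta_0-\bar\theta(0)|\le D^{-\alpha}$ for some $\alpha>0$. Then there are $b,C,\chi_0>0$ such that:*

*(a) For all large $D$ and all $n$,*
$$\mathbb E\min\{1,d_n\}\le C\big[D^{-b}+(n/D^4)^{1/6}\big].$$
*Moreover, $\max_{n\le D^{4-\beta}}d_n\to0$ in probability for every $\beta>0$.*

*(b) If $n=\lfloor\chi D^4\rfloor$ with $0<\chi\le\chi_0$, then for every $L$,*
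$$\liminf_{D\to\infty}\mathbb P(d_n\le\tfrac12)\ge\tfrac12,\qquad \liminf_{D\to\infty}\mathbb P\big(\varepsilon_n\ge L\,\bar\varepsilon(t_n)\big)>0 .$$

*In particular, $\max_{n\le N_D}\mathbb E\min\{1,d_n\}\to0$ if and only if $N_D=o(D^4)$.*

By (b), $\varepsilon_n$ is not asymptotic to any deterministic sequence at this scale. No correction to the equations can therefore restore their prediction of the error of a single run.

#### 3.2.1 Derivation: a sketch

At time $t$ the decoder has size $a=t^{1/6}$, and the weights move at three different rates:

- The encoder relaxes towards its best response to the decoder at rate $a^2$ along the spikes.
- The decoder relaxes towards the principal subspace at rate $a^{-2}$.
- Within that subspace, the decoder evolves at rate $a^{-6}=1/t$.

The first two motions contract. Their contribution to the excess error, relative to $\bar\varepsilon$, is controlled by the effective step size
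$$h_n=\gamma\, t_n^{1/3}\asymp(n/D^4)^{1/3}.$$

The difficulty lies in the third motion. Encoder fluctuations perturb its velocity by $a^{-3}\sqrt h$, which can far exceed the drift $a^{-5}$. We cancel this term with a change of variables. The corrected decoder follows a gradient flow in the time $\log t$. For almost every initial condition that flow avoids strict saddles, so it amplifies perturbations only by an arbitrarily small power of $t$. Appendices A to C give the proofs.

### 3.3 SGD has an error floor of order $D^{-2}$

**Theorem 3.** *There is a constant $C$ such that, for all $D\ge\max\{\eta,M\}$, all $\chi>0$ and every value of $\theta_n$,*
$$\mathbb P\big(\max\{\varepsilon_n,\varepsilon_{n+1}\}\le\chi D^{-2}\,\big|\,\theta_n\big)\le C\chi^{1/10}.$$

A small error requires a large decoder, which amplifies the next update of the encoder. Appendix D makes this precise.

By Theorem 2, the order $D^{-2}$ is attained at $n\asymp D^4$, so the floor is sharp. For $n\gg D^4$, the equations underestimate $\max\{\varepsilon_n,\varepsilon_{n+1}\}$ by a factor that diverges in probability.

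## 4 Learning from random initial weights

Isotropic weights with the usual fan-in variances start near a saddle of (2). For one neuron we can follow the escape from it (Appendix E).

**Corollary 4.** *Let $K=1$, with independent initial weights $w_i\sim\mathcal N(0,1/D)$ and $v_i\sim\mathcal N(0,1)$. If $D\log D\ll n\ll D^4$, then*
$$\varepsilon_n=(1+o_{\mathbb P}(1))\,\frac{\rho_1}{6}\Big(\frac{\pi D}{4\eta n}\Big)^{2/3}.$$

For $K\ge2$ we do not prove that isotropic random weights lead to a successful solution. Theorem 2 assumes one, whereas Theorem 3 needs no such assumption. All our results concern Gaussian inputs and the sigmoidal activation above.

## A Statics

**Conventions.** Let $c_0=\sqrt{2/\pi}$. Multiply $W$ and $U$ by $\sqrt{c_0}$, divide $y$ by $\sqrt{c_0}$, and multiply $\gamma$ by $c_0^2$. This divides errors and eigenvalues by $c_0$, and turns (1) into the same algorithm with
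$$g(u)=\int_0^ue^{-v^2/2}\,dv=u-u^3/6+\cdots .$$
We use this normalisation in all appendices.

Let $\mathcal E$ be half the excess error. Then (2) is the gradient flow of $\mathcal E$ for $\varsigma=0$. It exists for all times, since $\int|\dot\theta|^2\le\mathcal E(\bar\theta(0))$. Constants $c,C>0$ never depend on $D$. Subscripts $1,2$ denote the first $K$ coordinates and the rest. Subscripts $\mathrm s,\mathrm b$ denote the spikes and the bulk.

Let $B$ have rows $b_k=w^k/\sqrt{1+|w^k\Sigma^{1/2}|^2}$, and put $P=B\Sigma B^\top$ and $N=UB\Sigma^{1/2}$. The standard Gaussian integrals give $g(Wy)=By+\psi$, with $\mathbb E\psi y^\top=0$ and $\mathbb E\psi_k\psi_l=\arcsin P_{kl}-P_{kl}$. Hence $\mathcal E=\mathcal E_1+\mathcal E_2$, where
$$2\mathcal E_1=|N-\Sigma^{1/2}|^2-\operatorname{tr}\Sigma_2\ge0,\qquad 2\mathcal E_2=\mathbb E|U\psi|^2 .$$
Let $\Pi_*$ project on the first $K$ coordinates, and put $N_*=\Pi_*\Sigma^{1/2}$. We write $\sigma_K$ for the $K$th singular value.

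**Lemma A.1.** *Fix $e<e_*$. On the set $\{2\mathcal E\le e\}$:*

*(i) $|N-N_*|^2\le C\mathcal E_1$, $\ \sigma_K(N)\ge c$, and $|W\Sigma^{1/2}|^4\le C\mathcal E$.*

*(ii) If $\varsigma=0$ and the weights occupy the first $M+2K$ coordinates, then*
$$(1+C\sqrt{\mathcal E})\,|U|\,|\nabla\mathcal E|\ge4\mathcal E .$$

*Proof.* (i) Mirsky's inequality gives $\sigma_K(N)\ge\sqrt{\rho_K}-\sqrt{2\mathcal E_1}\ge c$. If $\Pi$ projects on the range of $N$, then
$$2\mathcal E_1=|N-\Pi\Sigma^{1/2}|^2+\operatorname{tr}(\Pi_*-\Pi)\Sigma\ \ge\ |N-\Pi\Sigma^{1/2}|^2+\tfrac12(\rho_K-\rho_{K+1})|\Pi-\Pi_*|^2 .$$
This bounds $|N-N_*|$.

As $N$ has rank $K$, its pseudo-inverse satisfies $B\Sigma^{1/2}N^+U=I_K$. So $\psi_k=b_k\Sigma^{1/2}N^+U\psi$, and
$$\frac{\arcsin P_{kk}-P_{kk}}{P_{kk}}\le\frac{2\mathcal E_2}{(\sqrt{\rho_K}-\sqrt{2\mathcal E_1})^2}\le\frac{e}{\rho_K-e}<\frac\pi2-1 .$$
The left side increases to $\pi/2-1$ as $P_{kk}\uparrow1$, and it is at least $P_{kk}^2/6$. Thus $P_{kk}\le1-c$ and $P_{kk}^2\le C\mathcal E$, which bounds $W\Sigma^{1/2}$.

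(ii) We combine two variations with parameter $u$. The first is $(U,B)\mapsto(e^uU,e^{-u}B)$, applied to the spike columns of $B$. It fixes $N$ and has speed at most $|U|+C|W_{\mathrm s}|$. The arcsine series writes $\mathcal E_2$ as a positive combination of the terms $\langle U^\top U,P^{\circ(2j+1)}\rangle\ge0$ with $j\ge1$. These scale as $e^{-4ju}$, so $\partial_u\mathcal E\le-4\mathcal E_2$.

The second is $U\mapsto e^{uR}U$, $W\Sigma^{1/2}\mapsto W\Sigma^{1/2}e^{u\Omega}$, where $\Omega$ is antisymmetric on the spikes. It fixes $P$, so $|\partial_u\mathcal E_2|\le2|R|\mathcal E_2$. Regard $N$ as a matrix with $M$ columns. Its velocities $RN+N\Omega$ span the tangent space of the manifold of rank-$K$ matrices.

On that manifold, $\{2\mathcal E_1\le e\}$ is compact. A critical point of $\mathcal E_1$ consists of $K$ singular triples of $\Sigma^{1/2}$ (Baldi & Hornik, 1989). The only one in this set is therefore $N_*$, and it is non-degenerate by (i). So the gradient of $\mathcal E_1$ on the manifold has norm at least $c\sqrt{\mathcal E_1}$. We can then choose $|R|+|\Omega|\le C\sqrt{\mathcal E_1}$ with $\partial_u\mathcal E_1=-4\mathcal E_1$.

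Adding $1+C\sqrt{\mathcal E}$ times the first variation gives $\partial_u\mathcal E\le-4\mathcal E$, at speed at most $(1+C\sqrt{\mathcal E})(|U|+C|W_{\mathrm s}|)$. Finally, (i) gives $|U||W_{\mathrm s}|\ge c$, so $|W_{\mathrm s}|\le C|W_{\mathrm s}|^2|U|\le C\sqrt{\mathcal E}\,|U|$. ∎

**Lemma A.2.** *If a solution of (2) enters $\{2\mathcal E<e_*\}$, then $\mathcal E\asymp t^{-2/3}$, $|U|\asymp t^{1/6}$ and $|W_{\mathrm s}|\asymp t^{-1/6}$.*

*Proof.* Let $\ell$ be $|U|$ at the entrance time plus the arc length travelled since then. Then $|U|\le\ell$, and Lemma A.1(ii) gives
$$(1+C\sqrt{\mathcal E})\,d\mathcal E/\mathcal E\le-4\,d\ell/\ell .$$
Hence $\mathcal E\le C\ell^{-4}$. It follows that $\dot{\mathcal E}\le-c\mathcal E^2/\ell^2\le-c\mathcal E^{5/2}$, so $\mathcal E\le Ct^{-2/3}$.

The length travelled during $[t,2t]$ is at most $\sqrt{t\mathcal E(t)}$. Summing over dyadic intervals gives $|U|\le Ct^{1/6}$. The remaining bounds follow from $\mathcal E\ge c|W_{\mathrm s}|^4\ge c'|U|^{-4}$. ∎

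## B Reduced equations for the long-time dynamics

### B.1 Fast and slow variables

This subsection applies both to $\varsigma=0$ and to $\varsigma=\sigma/D$. Put $a=t^{1/6}$ and define
$$X=U_1/a,\qquad Z=aU_2,\qquad F=a^3\big(W-W^*(U)\big),$$
$$W^*(U)=\Big(U_1^{-1}+\tfrac12\operatorname{diag}(U_1^{-1}\Sigma_1U_1^{-\top})\,U_1^{-1},\ \ (U_1^\top U_1)^{-1}U_2^\top\Big).$$
The fast variables have size $m=|Z|+|F\Sigma^{1/2}|$. With $Y=X^{-1}$ and $S=X^\top X$, set
$$z=Yy_1,\qquad H_k=z_k^3-3z_k\,\mathbb Ez_k^2,\qquad \zeta=S^{-1}Z^\top y_2,\qquad r=Fy-H/6 .$$
Note that $\mathbb EHy^\top=0$.

Let $X$ range over a compact set of invertible matrices. In expansions in $a$, the symbol $O(a^{-j})$ denotes a term bounded by
$$Ca^{-j}(1+m)^{k_0}(1+|y|+|Fy|)^{k_0},$$
or the mean of such a term. Here $k_0$ is an absolute constant. The $L^p$ norm of such a term over $y$ is at most $C_pa^{-j}(1+m)^{2k_0}$.

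These bounds come from writing $g(u)=u-u^3/6+u^5g_5(u)$ and $g'(u)=1-u^2/2+u^4g_4(u)$, where $g_4,g_5$ and their derivatives are bounded. For $\varsigma=0$, the same formulas show that the first derivatives of the remainders in $(X,Z,F_{\mathrm s})$ obey the same bounds.

Substitution gives
$$g(\lambda)=a^{-1}z+a^{-3}(\zeta+r)+O(a^{-5}),\qquad g'(\lambda)=1-\tfrac12a^{-2}z\circ z+O(a^{-4}),$$
$$\delta_1=a^{-2}X(\zeta+r)+O(a^{-4}),\qquad \delta_2=a^{-1}Zg(\lambda)-y_2,\qquad s=a^{-1}Sr+O(a^{-3}).$$
Define
$$\Psi(X)=\tfrac1{72}\mathbb E|XH|^2>0,\qquad \mathcal LZ=ZY\Sigma_1Y^\top-\Sigma_2ZS^{-1}.$$
The operator $\mathcal L$ is self-adjoint, and $\langle Z,\mathcal LZ\rangle\ge(\rho_K-\rho_{K+1})|ZY|^2$. In $\mathbb E|\delta|^2$ the cross terms between $\zeta$ and $r$ cancel, which leaves
$$2a^4\mathcal E=2\Psi(X)+|XF\Sigma^{1/2}|^2+\langle Z,\mathcal LZ\rangle+O(a^{-2}). \tag{B.1}$$

Write $\gamma V_W$, $\gamma V_1$, $\gamma V_2$ for the increments (1) of $W$, $U_1$, $U_2$. Then
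$$V_W=-a^{-1}[Sr+O(a^{-2})]\,y^\top,\qquad V_1=O(a^{-3}), \tag{B.2}$$
$$V_2=a^{-1}y_2z^\top+O(a^{-3}),\qquad \mathbb EV_2=a^{-3}\big[-\mathcal LZ+\Sigma_2F_2^\top+O(a^{-2})\big]. \tag{B.3}$$

The corrected slow variable is
$$\hat U=U_1-U_1^{-\top}(W-W^*)_1U_1^{-\top},\qquad \hat X=\hat U/a=X-a^{-6}Y^\top F_1Y^\top .$$
The correction is modelled on the balance identity of linear networks (Du et al., 2018).

Consider the increment of $\hat U$. The changes of $U_1^{-\top}$ and of $W_1^*$ contribute $\gamma\,O(a^{-7})$, provided $\gamma a^2\le1$. The rest is $\gamma\hat V$, where $\hat V=V_1-U_1^{-\top}(V_W)_1U_1^{-\top}$. Since $U_1^\top\delta_1=s-U_2^\top\delta_2$,
$$\begin{aligned}\hat V&=-U_1^{-\top}\big[s\,(g(\lambda)-z/a)^\top+a^{-1}\big((1-g'(\lambda))\circ s\big)z^\top+U_2^\top V_2\big]\\&=-a^{-5}Y^\top\big[Sr(\zeta+r)^\top+\tfrac12(z\circ z\circ Sr)z^\top+O(a^{-2})\big]-a^{-2}Y^\top Z^\top V_2 .\end{aligned}$$
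On the other hand, $dz=-Y(dX)z$ and $\mathbb EHy^\top=0$ give
$$\nabla\Psi=\tfrac1{36}X\,\mathbb EHH^\top-\tfrac1{12}Y^\top\mathbb E(z\circ z\circ SH)z^\top .$$
Comparing the two expressions and using (B.3), we obtain
$$\hat V=O(a^{-3}),\qquad \mathbb E\hat V=a^{-5}\big[-\nabla\Psi(X)+\mathcal R+O(a^{-2})\big]. \tag{B.4}$$
Here $\mathcal R$ consists of terms linear and quadratic in $(Z,F\Sigma^{1/2})$, with coefficients smooth in $X$. In particular, $|\mathcal R|\le C(m+m^2)$.

### B.2 Convergence: proof of Proposition 1

Take $\varsigma=0$ and a solution as in Lemma A.2. Lemma A.1(i) gives
$$U_1B_{\mathrm s}=(I,0)+O(a^{-2}),\qquad U_2B_1=O(a^{-2}),\qquad B_{\mathrm s}=O(a^{-1}),$$
with uniform constants. Hence $|U_1^{-1}|\le C/a$, $|U_2|\le C/a$ and $|W_{\mathrm s}-(U_1^{-1},0)|\le Ca^{-3}$. So $X$ stays in a compact set of invertible matrices, and $m$ is bounded.

Put $\Phi(X)=\Psi(X)+|X|^2/12$, with $\Psi$ evaluated at $\varsigma=0$. By (B.2)–(B.4),
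$$\begin{aligned}\dot F_{\mathrm s}&=a^2\big[-SF_{\mathrm s}\Sigma_{\mathrm s}+O(a^{-2})\big],\\ \dot Z&=a^{-2}\big[-\mathcal LZ+\Sigma_2F_2^\top+O(a^{-2})\big],\\ t\,\dot{\hat X}&=-\nabla\Phi(\hat X)+\mathcal R+O(a^{-2}).\end{aligned} \tag{B.5}$$
The first two equations contract at rates much larger than $1/t$, so $m\le Ca^{-2}$.

In the time $\log t$, and with $u=a^{-2}$, we now have $\hat X'=-\nabla\Phi(\hat X)+O(u)$ and $u'=-u/3$. For a large constant $C_1$, the analytic function $\tilde\Phi=\Phi+C_1u^2$ satisfies
$$\tilde\Phi'\le-c|\nabla\tilde\Phi|^2,\qquad |(\hat X,u)'|\le C|\nabla\tilde\Phi| .$$
By Łojasiewicz's theorem, a curve in a compact set converges if an analytic function satisfies these two inequalities along it (Absil et al., 2005). Thus $X\to X_*$, and $\nabla\Phi(X_*)=0$. By (B.1), $t^{2/3}\mathcal E\to\Psi(X_*)>0$.

With Lemma A.2 this proves Proposition 1, whose "only if" part is immediate. ∎

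### B.3 Stability

**Lemma B.1.** *(i) Along a successful solution, embedded in any dimension $D$, the propagator of the linearised flow satisfies $\|\mathcal P(t,t')\|\le C(1+t)^C$ for $t'\le t$.*

*(ii) For almost every successful initial condition, $\nabla^2\Phi(X_*)\succeq0$. If $K=1$, this holds for all of them.*

*Proof.* Consider two solutions of (B.5) that remain, for $t\ge T$, in a small ball around $(X_*,0,0)$. Their difference $\Delta=(\Delta_X,\Delta_Z,\Delta_F)$ in the coordinates $(\hat X,Z,F_{\mathrm s})$ obeys
$$\begin{aligned}\partial_t|\Delta_F|&\le a^2\big(-c|\Delta_F|+\iota|\Delta|\big),\\ \partial_t|\Delta_Z|&\le a^{-2}\big(-c|\Delta_Z|+C|\Delta_F|+\iota|\Delta|\big),\\ |t\dot\Delta_X+\nabla^2\Phi(X_*)\Delta_X|&\le C(|\Delta_Z|+|\Delta_F|)+\iota|\Delta|,\end{aligned}$$
where $\iota\to0$ as the ball shrinks and $T\to\infty$. Tangent vectors obey the same inequalities.

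Fix a small $\varrho$, then take $\iota\ll\varrho^2$, and put $f=\max\{|\Delta_Z|/\varrho,\ |\Delta_F|/\varrho^2\}$. The first two inequalities show that $f$ is non-increasing whenever $f\ge|\Delta_X|/2$.

(i) It follows that $\max\{f,|\Delta_X|\}$ grows at rate at most $C/t$. The change of coordinates and its inverse have polynomially bounded derivatives. The columns $W_{\mathrm b}$ are frozen and do not affect the other variables. Grönwall's inequality covers $t\le T$.

(ii) Suppose the top eigenvalue $\vartheta$ of $-\nabla^2\Phi(X_*)$ is positive. Split $\Delta_X=\Delta_++\Delta_-$ along its eigenspace and the orthogonal complement. Choose $\vartheta'\in[0,\vartheta)$ at least as large as the other eigenvalues.

In the cone $\max\{f,|\Delta_-|\}\le|\Delta_+|$, the right side grows at rate at least $(\vartheta-C\varrho)/t$. On the boundary of the cone, the left side grows at rate at most $(\vartheta'+C\varrho)/t$. For small $\varrho$ the cone is therefore invariant, and non-zero differences in it diverge.

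So the set of states at time $T$ that never leave the ball meets each line parallel to a fixed top eigenvector at most once. It is null by Fubini's theorem, and so is its preimage under the flow. Countably many balls and integer times $T$ cover all such limits $X_*$. This is the usual saddle-avoidance argument (Lee et al., 2016), adapted to (B.5).

For $K=1$, $\Phi=(\rho_1^3X^{-4}+X^2)/12$ has positive second derivative. ∎

## C Proof of Theorem 2

Assume $\nabla^2\Phi(X_*)\succeq0$ and, without loss of generality, $\alpha\le1/3$. For a small $b>0$, put
$$T_*=D^{6b},\qquad n_*=\lceil T_*/\gamma\rceil,\qquad \mu=D^{-b}.$$
We write $\mathbb E_n$ for the expectation given the past at step $n$.

### C.1 The initial stage

Let $E_n=\theta_n-\bar\theta(t_n)$ for $n\le n_*$, and stop when $|E_n|>D^{-\alpha/2}$. Until then, the first three derivatives of the sample loss have second moments at most $T_*^C$. The mean gradients under $\Sigma$ and $\bar\Sigma$ both have the form (2), so they differ by at most $T_*^C/D$. Hence
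$$E_{n+1}=\mathcal P(t_{n+1},t_n)E_n+\gamma R_n+\gamma\xi_n,\qquad |R_n|\le T_*^C(|E_n|^2+1/D),$$
where $\mathbb E_n\xi_n=0$ and $\mathbb E_n|\xi_n|^2\le T_*^C$.

By Doob's inequality, all partial sums of $\gamma\xi_n$ are at most $D^{-1/3}$, except with probability $T_*^CD^{-1/3}$. Summation by parts and Lemma B.1(i) then give $|E_n|\le T_*^CD^{-\alpha}$.

Choose $b$ small enough. With probability at least $1-\mu$, the process is not stopped and $d_n\le\mu$ for all $n\le n_*$. On this event, $m\le\mu$ and $|W_{\mathrm b}|\le C$ at step $n_*$. We condition on such a state.

### C.2 The fast variables

Put $\epsilon=b/8<1/6$. Choose $r_0$ so that $X$ is invertible and $\nabla^2\Phi\succeq-\epsilon$ on the closed ball of radius $2r_0$ around $X_*$. With $\kappa=1/(4k_0)$, let $\tau$ be the first $n\ge n_*$ at which
$$|X_n-X_*|>r_0\qquad\text{or}\qquad m_n>a_n^\kappa .$$
Before $\tau$, a remainder $O(a^{-j})$ has conditional $L^p$ norm at most $C_pa^{1/2-j}$.

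To keep the coordinates defined at $\tau$, replace $X^{-1}$ outside the ball by a bounded extension. This affects a step only if $|y|+|Fy|/(1+m)$ exceeds a positive power of $D$. That event has conditional probability below every power of $1/D$, so its contribution is absorbed in the errors below.

Fix $p\ge4$, and write $\|u_n\|$ for the $L^p$ norm of $u_n\mathbf 1_{n\le\tau}$. Set $h_n=\gamma a_n^2$ and $\nu_n^2=h_n+\mu^2$.

**Lemma C.1.** *There are $h_0(p),C_p>0$ such that, for large $D$, $\|m_n\|\le C_p\nu_n\le1$ whenever $h_n\le h_0$.*

*Proof.* Let $\omega=\sqrt\varsigma\,W_{\mathrm b}$. Before $\tau$, each variable $u$ in the table satisfies
$$|\mathbb E_nu_{n+1}|\le(1-c\beta)|u_n|+C\beta f,\qquad \big(\mathbb E_n|u_{n+1}-\mathbb E_nu_{n+1}|^p\big)^{2/p}\le C_p\beta v^2 .$$

| $u$ | $\beta$ | $f$ | $v$ |
|---|---|---|---|
| $F_{\mathrm s}$ | $h$ | $a^{-1}$ | $\sqrt h\,(1+m)$ |
| $\omega$ | $h\varsigma$ | $a^{-3}(a^{-1}+\sqrt h)$ | $a^{-3}\sqrt h\,(1+m)$ |
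| $Z$ | $\gamma a^{-2}$ | $\lvert F\Sigma^{1/2}\rvert+a^{-1}$ | $\sqrt h$ |

The first row follows from (B.2), because the increment of $W^*$ is $\gamma\,O(a^{-3})$ and the relative increment of $a$ is at most $\gamma a^{-6}$. The third row follows from (B.3).

For the second row, Bessel's inequality gives $|\mathbb E\,q\,y_{\mathrm b}^\top|^2\le\varsigma\,\mathbb E|q|^2$ for any random vector $q$. Together with $F_{\mathrm b}=a^3W_{\mathrm b}-S^{-1}Z_{\mathrm b}^\top$ and (B.2), this yields
$$\mathbb E_n\omega_{n+1}=\omega_n-h\varsigma\big[S\omega_n-a^{-3}\sqrt\varsigma\,Z_{\mathrm b}^\top+O(a^{-5})\big].$$
It remains to note that $\sqrt\varsigma\,|Z|\le C\sqrt\gamma\,a=C\sqrt h$.

For random vectors with $\mathbb E[\xi\mid u]=0$ and $p\ge2$, one has $\|u+\xi\|_p^2\le\|u\|_p^2+(p-1)\|\xi\|_p^2$ (Rio, 2009; Pleis & Rößler, 2020). The event $\{n<\tau\}$ is known at step $n$. Therefore
$$\|u_{n+1}\|^2\le(1-c\beta_n)\|u_n\|^2+C_p\beta_n\big(\|f_n\|^2+\|v_n\|^2\big).$$

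Assume inductively that $\|m_j\|\le1$ for $n_*\le j<n$. As $\nu_j$ increases, the first row gives $\|F_{\mathrm s,j}\|\le C_p\nu_j$ for $j\le n$.

For the second row, put $\Lambda_j=\varsigma a_j^8$. Then $\Lambda_{j+1}-\Lambda_j\asymp h_j\varsigma$ and $\Lambda_{n_*}\le1$. Hence, for $j\le n$,
$$\|\omega_j\|^2\le C\varsigma e^{-c\Lambda_j}+C_p\nu_j^2\,\varsigma^{3/4}\int_0^{\Lambda_j}e^{-c(\Lambda_j-u)}u^{-3/4}\,du\le C_pa_j^{-6}\nu_j^2 .$$
In the last step we used $\varsigma e^{-c\Lambda_j}\le Ca_j^{-8}$ and bounded the integral by $C\Lambda_j^{-3/4}$.

Thus $\|F_j\Sigma^{1/2}\|\le C_p\nu_j+C\sqrt\varsigma\,\|Z_j\|$. In the third row, the last term is absorbed by the contraction, which gives $\|Z_n\|\le C_p\nu_n$. So $\|m_n\|\le C_p\nu_n$, and the induction closes for small $h_0$. ∎

### C.3 The slow variable

Take $p\ge\max\{4,5/(b\kappa)\}$, and consider $n$ with $h_n\le h_0$. There are $O(D^4)$ such steps. By Markov's inequality, the process is stopped through $m$ with probability $O(1/D)$.

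Since $\gamma a_n^{-6}=1/n$, equation (B.4) gives, for $n<\tau$,
$$\hat X_{n+1}=\hat X_n-\frac{\nabla\Phi(\hat X_n)+R_n}{n}+\xi_n,\qquad |R_n|\le C(m_n+m_n^2+\mu),$$
with $\mathbb E_n\xi_n=0$ and $\mathbb E_n|\xi_n|^2\le C\gamma^2a_n^{-7}$. These variances sum to at most $C\gamma$. So the stopped martingale $\mathcal M_n=\sum_{n_*\le j<n\wedge\tau}\xi_j$ satisfies $\mathbb E\max_n|\mathcal M_n|^2\le C\gamma$.

By (B.5), the deterministic solution $\hat X(t_n)$ obeys the same recursion with $\xi_n=0$ and $|R_n|\le C\mu$. Put $G_n=\hat X_n-\hat X(t_n)-\mathcal M_n$. The bound $\nabla^2\Phi\succeq-\epsilon$ implies
$$|G_{n+1}|\le\Big(1+\frac\epsilon n\Big)|G_n|+\frac Cn\big(m_n+m_n^2+\mu+|\mathcal M_n|\big).$$
Iterate this inequality and apply Lemma C.1. Since $\sqrt{h_j}\propto j^{1/6}$, $\epsilon<1/6$ and $n^\epsilon\le CD^{b/2}$,
$$\Big\|\max_{n_*\le j\le n\wedge\tau}|\hat X_j-\hat X(t_j)|\Big\|_{L^2}\le Cn^\epsilon\mu+C\sum_{j=n_*}^n\Big(\frac nj\Big)^\epsilon\frac{\nu_j}j\le C\big(D^{-b/2}+\sqrt{h_n}\big). \tag{C.1}$$
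We have $X(t)\to X_*$ and $|\hat X-X|\le Ca^{-6}m$. It follows that $\mathbb P(\tau\le n)\le C(D^{-b}+h_n)$.

For $n<\tau$, the definitions of the coordinates and (B.1) give
$$d_n\le C\big(|\hat X_n-\hat X(t_n)|+m_n^2+\mu\big).$$
This proves the bound in (a), with $b/2$ in place of $b$. For $h_n>h_0$ that bound is trivial.

If $N=D^{4-\beta}$, then $\nu_N$ is at most a negative power of $D$, and any fixed $p$ is allowed. For large $p$, a union bound gives $m_n\le\sqrt{\nu_N}$ for all $n_*\le n\le N\wedge\tau$, with probability tending to one. Together with (C.1), this proves the second claim of (a).

### C.4 Loss of concentration

Let $n=\lfloor\chi D^4\rfloor$, so that $h_n\to h>0$. For small $\chi_0$, the first claim of (b) follows from (a). In addition, with probability at least $1/2$ we have $\tau\ge n$ and $m_{n-1}\le1$. Condition on such a state.

Fix a vector $q\in\mathbb R^K$ of large norm $L'$, and consider inputs with
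$$|y_1-q|\le1,\qquad |y_2|+|F_2y_2|\le C .$$
As $y_1$ and $y_2$ are independent, this event has probability at least $c(L')>0$, uniformly in $D$.

On this event $|r|\ge cL'^3$. By (B.2), the step changes $F_1$ to $F_1-hSr\,y_1^\top+o(1)$, whose norm is at least $chL'^4-C$. The variable $X$ changes by $o(1)$, and $m$ stays bounded as $D\to\infty$. By (B.1), $\varepsilon_n/\bar\varepsilon(t_n)\ge L$ once $L'$ is large enough. ∎

## D Proof of Theorem 3

We may take $\chi$ small. Fix $\theta$ with $\mathcal E(\theta)\le\chi\gamma^2$, and consider the event that the next iterate $\theta'$ satisfies the same bound. Let $Q=\max_k|w^k\Sigma^{1/2}|^2$, and define $Q'$ in the same way. Lemma A.1(i) gives
$$Q,\,Q'\le C\sqrt\chi,\qquad \sigma_K(U)\ge cQ^{-1/2},\qquad |N'-N|\le C\gamma\sqrt\chi .$$

We have $\mathbb E|\delta||g(\lambda)|\le C\chi^{1/4}$. Put $\hat y=\Sigma^{1/2}y$. Outside an event of probability $C\chi^{1/10}$,
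$$|\delta||g(\lambda)|\le\chi^{3/20},\qquad \max_k|\lambda_k|\le\tfrac12,\qquad |\hat y|\ge\chi^{1/10}.$$
Then $|(U'-U)B'\Sigma^{1/2}|\le C\gamma\chi^{2/5}$, and therefore
$$|U(B'-B)\Sigma^{1/2}|\le C\gamma\chi^{2/5}. \tag{D.1}$$

The map $x\mapsto x/\sqrt{1+|x|^2}$ is strongly monotone on the unit ball. The row $w^k\Sigma^{1/2}$ changes by $-\gamma g'(\lambda_k)s_k\hat y^\top$. Hence
$$-s_k(b_k'-b_k)\Sigma^{1/2}\hat y\ge c\gamma s_k^2|\hat y|^2 .$$
Let $\delta_\parallel=U(g(\lambda)-U^+y)$, so that $s=U^\top\delta_\parallel$. Summing over $k$ and using (D.1) gives $|s|^2|\hat y|\le C\chi^{2/5}|\delta_\parallel|$. We also have $|s|\ge\sigma_K(U)|\delta_\parallel|$ and $|\delta_\parallel|\ge\sigma_K(U)|g(\lambda)-U^+y|$. Thus
$$|g(\lambda)-U^+y|\le C\chi^{3/10}Q^{3/2}. \tag{D.2}$$

Take a neuron $k$ that attains $Q$. Condition on the part of $y$ that is independent of the standard normal variable $\xi=\lambda_k/\sqrt Q$. The $k$th entry in (D.2) is then $g(\sqrt Q\xi)$ minus an affine function of $\xi$. On the interval $|\sqrt Q\xi|\le1/2$, its third derivative has modulus at least $cQ^{3/2}$.

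If $|f'''|\ge1$ on an interval, then $\{|f|\le u\}$ has measure at most $Cu^{1/3}$ there. To see this, take a third divided difference at four well-separated points of the set. So the inputs that satisfy (D.2) and $|\lambda_k|\le1/2$ have probability at most $C\chi^{1/10}$. ∎

## E Proof of Corollary 4

After a rotation of the bulk, $\theta_0=\theta^\circ+D^{-1/2}q$. Here $\theta^\circ$ does not depend on $D$ and has no spike entries. The vector $q$ is tight, and its spike entries are non-degenerate Gaussians with a fixed law.

The point $\theta^\circ$ is an equilibrium of (2). The matrix $A=-\nabla^2\mathcal E(\theta^\circ)$ vanishes on the bulk, and it acts on the $i$th spike entries of $(W,U)$ as
$$\rho_i\begin{pmatrix}-|U^\circ|^2&1\\1&0\end{pmatrix}.$$
Its top eigenvalue $\vartheta>0$ is simple, with a unit eigenvector $\mathbf e$ in the first spike.

The subspace where the other spike entries vanish is invariant, and on it (2) is the system with $M=1$. The strong unstable manifold of $\theta^\circ$ in this subspace provides two solutions with
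$$\bar\theta^\pm(t)=\theta^\circ\pm e^{\vartheta t}\mathbf e+O(e^{2\vartheta t})\qquad(t\to-\infty).$$

**Both solutions are successful.** Along them $2\mathcal E<\rho_1$. Let $w$ be the spike entry of $W$. The first variation in the proof of Lemma A.1(ii) is the gradient of $|U|^2/2-w^2/2-\rho_1w^4/4$. This function is therefore non-decreasing along the flow, and $|U|$ is large whenever $|w|$ is. But $|U|^2\,\mathbb Eg(\lambda)^2$ is bounded, so $w$ is bounded.

The threshold $(1-2/\pi)\rho_1$ in Lemma A.1 served only to keep $P_{11}$ away from $1$. Hence Lemmas A.1 and A.2 apply along $\bar\theta^\pm$.

**SGD joins one of them.** By tightness, we may assume that $|q|$ and $1/|q\cdot\mathbf e|$ are bounded. Choose the sign and the time $T=O(\log D)$ so that $\pm e^{-\vartheta T}=D^{-1/2}q\cdot\mathbf e$. For $t_n\le T$, put
$$E_n=\theta_n-\bar\theta^\pm(t_n-T),\qquad l_n=D^{-1/2}(1+\gamma\vartheta)^n,\qquad x_n=|E_n|/l_n .$$
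Stop when $x_n>|q|+1$. Until then, the sample gradient is at most $C(|Wy|+|U^\top y|)(1+|y|)$, and
$$E_{n+1}=(I+\gamma A)E_n+\gamma R_n+\gamma\xi_n,\qquad |R_n|\le C(l_n|E_n|+1/D),$$
with $\mathbb E_n\xi_n=0$ and $\mathbb E_n|\xi_n|^2\le Cl_n^2$.

The vector $E_0$ is orthogonal to $\mathbf e$ up to $O(1/D)$. Divide the recursion by $l_{n+1}$, apply Doob's inequality to $\sum\gamma\xi_j/l_{j+1}$, and sum by parts. With probability tending to one,
$$x_n\le|q|e^{-ct_n}+D^{-1/3}+C\sum_{j<n}\gamma l_jx_j .$$
Now $\sum_j\gamma l_j\le C$ and $\sum_j\gamma l_je^{-ct_j}\le D^{-c'}$. Grönwall's inequality gives $x_n\le|q|e^{-ct_n}+D^{-c''}$, so the process is not stopped. At $n=\lfloor T/\gamma\rfloor$ we obtain $|\theta_n-\bar\theta^\pm(0)|\le D^{-\alpha}$ for some $\alpha>0$.

Theorem 2 applies from this step on, and the shift $T$ is negligible when $t_n\gg\log D$. Finally, $X_*^6=2\rho_1^3$, so
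$$\bar\varepsilon(t)\sim2\Psi(X_*)\,t^{-2/3}=\frac{\rho_1}{6}(2t)^{-2/3}.$$
In the original units $t=2\eta n/(\pi D)$, which gives the stated formula. ∎
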